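# Optimal Matrix MGF Bounds for Data Invariant under a Finite Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums $\sum_i F_i(X_i)$ of Hermitian matrices when the only assumption on the data is that their law is invariant under a finite group $G$ permuting the indices. We show that Tropp's moment generating function (MGF) inequality for independent sums remains valid, conditionally on the orbit of the data, once the cumulant generating functions are rescaled by an exponent $q$. We determine the smallest valid exponent for every finite group action. It is given by a formula in the normal subgroups of $G$ and does not depend on the matrix dimension.

Consequently, the matrix Chernoff and Bernstein bounds hold with an explicit effective sample size and without commutativity conditions. For a primitive group on $N$ points this sample size is $\log|G|/\log N$, and it cannot be increased in the Chernoff bound. Special cases include exchangeable sequences, mode-exchangeable tensors with matrix-valued entries, and a matrix version of the Bristiel–Caputo permanent inequality.

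## 1 Introduction

The standard tail bounds for a sum $Z=Y_1+\cdots+Y_N$ of independent $d\times d$ Hermitian matrices rest on one inequality of Tropp [21]. For any fixed Hermitian $A_0$,

$$
\mathbb E\operatorname{Tr}\exp(A_0+Z)\le \operatorname{Tr}\exp\Big(A_0+\sum_{i=1}^N\log \mathbb E e^{Y_i}\Big). \tag{1}
$$

In permutation tests and randomized designs, the data are symmetric but not independent. Following Barber [3], Cheng and Barber [9] proved Hoeffding and Bernstein bounds for weighted sums of exchangeable matrices and of mode-exchangeable scalar tensors. Their sharper matrix bounds need a commutativity condition. They ask about nonlinear summands, the optimal loss relative to independence, mode-exchangeable arrays of matrices, and general symmetry groups.

Behind these questions is a single one: *how much of (1) survives when independence is replaced by symmetry?* Let $Y_i=F_i(X_i)$, where the law of $X$ is invariant under a finite group $G$ acting on $[N]$. Write $\mathbb E_G$ for the expectation conditional on the orbit of $X$. We look for the exponents $q>0$ such that

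$$
\mathbb E_G\operatorname{Tr}\exp(A_0+Z)\le \operatorname{Tr}\exp\Big(A_0+\frac1q\sum_{i=1}^N\log \mathbb E_G e^{qY_i}\Big) \tag{2}
$$

holds for all data and all maps $F_i$. Under (2), the data behave in Chernoff-type arguments like $N/q$ independent observations.

We find the smallest such exponent $q_G$, and hence the *effective sample size* $n_G=N/q_G$, for every finite group action. Table 1 lists some values.

| Data | Symmetry group | $n_G$ |
|---|---|---|
| Exchangeable sequence | $S_N$ | $\log N!/\log N$ |
| Mode-exchangeable tensor | $S_{N_1}\times\cdots\times S_{N_K}$ | $\min_l \log N_l!/\log N_l$ |
| Array indexed by $k$-subsets of $[n]$, $1\le k<n/2$ | $S_n$ | $\log n!/\log\binom nk$ |
| $n$ exchangeable clusters of $m$ exchangeable units | $S_m\wr S_n$ | $\log n!/\log n$ |
| Cyclically stationary sequence | $\mathbb Z_N$ | $1$ |
| Any primitive symmetry | $G\le S_N$ | $\log\lvert G\rvert/\log N$ |

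*Table 1: Optimal effective sample sizes, in every matrix dimension. The sizes $N,N_l,n,m$ are at least 2.*

Section 2 states the general result, and Section 3 treats mode-exchangeable tensors. Sections 4 and 5 give theoretical implications and applications. Proofs are in the appendices.

### 1.1 Examples

We return to the following two problems, adapted from [9], in Section 5.

**Example 1 (Multi-factor designs with matrix responses).** Each combination $\mathbf j$ of $K$ factor levels has a Hermitian response $M_{\mathbf j}$, such as a covariance matrix. We want the average response. The experimenter chooses a pattern $T$ of combinations and randomly relabels the levels of each factor. The question is how many independent runs the pattern is worth.

**Example 2 (Fixed-design sketching).** Agents hold exchangeable matrices $\theta_1,\dots,\theta_N$, and agent $k$ sends $U_k\theta_k$ to a server. The $U_k$ are fixed and satisfy $\sum_kU_k^\top U_k=I$. The server estimates the mean $\bar\theta$ by $\sum_kU_k^\top U_k\theta_k$. Here the weights and the data do not commute.

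### 1.2 Related work

For bounded exchangeable scalars, Barber [3] loses a factor $1+\epsilon_N$ relative to independence, with $\epsilon_N\asymp(\log N)/N$. Lee and Kim [15] reduce this to $1+O(1/N)$ in the Hoeffding bound. For sums of matrices along a random permutation, Mackey et al. [18] prove a Bernstein bound with larger constants than in the independent case. These are individual inequalities, whereas (2) compares entire MGFs.

The closest results are scalar. For $G=S_N$ and $d=1$, (2) is an inequality for permanents. Carlen, Lieb and Loss [8] proved it with $q=2$. The optimal exponent $N\log N/\log N!$ was conjectured by them and by Samorodnitsky, and established by Bristiel and Caputo [7]. For Brascamp–Lieb inequalities defined by homomorphisms of finite groups, the best constant is attained on a subgroup; see Christ [10] and Bennett and Jeong [5]. In our setting, homomorphisms correspond to the case where all point stabilizers are normal, which excludes exchangeability for $N\ge3$.

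Our proof uses several known ideas.

- Trace inequalities are dual to quantum entropy inequalities [6]. Ercan [11] recently used this duality for Lorentzian laws.
- Convolving extremizers is an argument of Ball; see [4, 5]. Its entropy form resembles a step of channel polarization [2].
- The "pretty good measurement" comes from quantum state discrimination [14].

### 1.3 Our contributions

Theorem 1 gives the best constant in the matrix MGF inequality for every finite group action and every choice of exponents that is constant on orbits. Theorem 3 allows nonconstant exponents under mode exchangeability. Theorem 4 determines the optimal value of $q-1$, up to universal constants, for each individual nonconstant exchangeable data set.

Two observations drive the proof. First, the convolution argument does not need normal stabilizers: it is enough that conjugation permutes them. Second, although matrix-valued extremizers need not exist, each near-extremizer determines an ordinary probability measure on $G$ that respects convolution. This lets us take a limit even as the matrix dimension grows.

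**Notation.** We write $Gi$ for the orbit of $i$, $G_i$ for its stabilizer, and $L\trianglelefteq G$ for a normal subgroup. The norm $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. For positive semidefinite $\sigma$, let $\Phi(\sigma)=\operatorname{Tr}\sigma\log\sigma$. The letters $c,C$ denote positive universal constants. For $N\ge2$, set

$$
\kappa_N=\frac{N\log N}{\log N!},\qquad\text{so that}\quad 1<\kappa_N\le2,\quad \kappa_N=1+\frac{1+o(1)}{\log N}.
$$

## 2 Concentration inequalities under a finite symmetry group

Let $G$ be a finite group acting on $[N]$ and moving at least one index. The action need not be faithful.

**Definition 1 (Invariance).** Data $X=(X_1,\dots,X_N)$ in any measurable space are *$G$-invariant* if $X\circ g:=(X_{g1},\dots,X_{gN})$ has the same law as $X$ for every $g\in G$.

For such data, the conditional expectation given the $G$-invariant events is

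$$
\mathbb E_G\,\varphi(X)=\frac1{|G|}\sum_{g\in G}\varphi(X\circ g).
$$

We write $\mathbb P_G$ for the corresponding probability. Let $Y_i=F_i(X_i)$, where the $F_i$ are measurable maps into the $d\times d$ Hermitian matrices, and let $Z=\sum_iY_i$. Since we work on one orbit at a time, the $F_i$ may also depend on invariant statistics such as the sample mean.

### 2.1 The MGF bound

**Theorem 1 (Optimal matrix MGF bound).** *Let $q_1,\dots,q_N>0$ be constant on each orbit of $G$, and define*

$$
\Lambda=\max_{L\trianglelefteq G}\ \frac{|L|}{|G|}\prod_{i=1}^N\Big(\frac{|Gi|}{|Li|}\Big)^{1/q_i}. \tag{3}
$$

*For all $G$-invariant data, all maps $F_i$ and all Hermitian $A_0$,*

$$
\mathbb E_G\operatorname{Tr}\exp(A_0+Z)\le\Lambda\,\operatorname{Tr}\exp\Big(A_0+\sum_{i=1}^N\frac1{q_i}\log\mathbb E_Ge^{q_iY_i}\Big). \tag{4}
$$

*In every dimension $d\ge1$, $\Lambda$ is the smallest constant with this property.*

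The proof is in Appendix B. The choice $L=G$ contributes $1$ to (3). Thus (2) holds in general exactly when $q\ge q_G$, where

$$
q_G=\max_{L\trianglelefteq G,\ L\ne G}\ \frac{\sum_i\log(|Gi|/|Li|)}{\log(|G|/|L|)}. \tag{5}
$$

For transitive actions this simplifies. If $G$ permutes the blocks of a partition $\mathcal B$ of $[N]$, let $G^{\mathcal B}$ be the induced permutation group on the blocks.

**Corollary 1 (Effective sample size).** *If $G$ is transitive, then*

$$
n_G=\min_{\mathcal B}\frac{\log|G^{\mathcal B}|}{\log|\mathcal B|},
$$

*where $\mathcal B$ ranges over the invariant partitions with at least two blocks, including the partition into singletons.*

### 2.2 The Chernoff and Bernstein bounds

Let $\mathrm{kl}(t,\mu)=t\log\frac t\mu+(1-t)\log\frac{1-t}{1-\mu}$.

**Corollary 2 (Tail bounds).** *For $G$-invariant data and every real $t$,*

$$
\mathbb P_G\{\lambda_{\max}(Z)\ge t\}\le d\exp\Big(-\frac1{q_G}\sup_{\theta>0}\Big[\theta t-\lambda_{\max}\Big(\sum_i\log\mathbb E_Ge^{\theta Y_i}\Big)\Big]\Big). \tag{6}
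$$

1. ***(Chernoff bound)*** *Suppose $0\preceq Y_i\preceq I$ on the orbit of $X$, and let $\mu=\lambda_{\max}(\mathbb E_GZ)/N$. For $t\in[\mu,1]$,*
$$
\mathbb P_G\{\lambda_{\max}(Z)\ge Nt\}\le d\,e^{-n_G\,\mathrm{kl}(t,\mu)}.
$$
*For every transitive $G$ there is an example with $d=1$ and $0<\mu<t=1$ in which equality holds.*

2. ***(Bernstein bound)*** *Suppose $\mathbb E_GZ=0$ and $Y_i\preceq RI$ on the orbit of $X$, and let $v=\|\sum_i\mathbb E_GY_i^2\|$. For $\delta\in(0,1)$,*
$$
\mathbb P_G\Big\{\lambda_{\max}(Z)>\sqrt{2q_Gv\log\tfrac d\delta}+\tfrac13q_GR\log\tfrac d\delta\Big\}\le\delta.
$$

Inequality (6) is the usual bound for independent summands with the same conditional marginals, with its exponent divided by $q_G$. The equality case shows that, for transitive groups, no smaller divisor works.

### 2.3 The entropy bound

Theorem 1 comes from an entropy inequality. An *ensemble* on a finite set is a family $(\rho_x)$ of positive semidefinite matrices, of any common size, whose sum $\rho$ has trace one. It describes a random element with law $x\mapsto\operatorname{Tr}\rho_x$, together with quantum side information, which we call $B$.

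For a function $U$ on the set, put

$$
\rho_u=\sum_{x:U(x)=u}\rho_x,\qquad \mathsf H(U\mid B)=\Phi(\rho)-\sum_u\Phi(\rho_u).
$$

For diagonal matrices this is the Shannon conditional entropy. For an ensemble on $G$ with random element $g$, define

$$
\mathsf D(g\mid B)=\log|G|-\mathsf H(g\mid B),\qquad \mathsf D(gi\mid B)=\log|Gi|-\mathsf H(gi\mid B).
$$

**Theorem 2 (Entropy bound with quantum side information).** *With $q_i$ and $\Lambda$ as in Theorem 1, every ensemble on $G$ satisfies*

$$
\sum_i\frac1{q_i}\mathsf D(gi\mid B)\le\mathsf D(g\mid B)+\log\Lambda. \tag{7}
$$

*Equality holds for the uniform law on a subgroup attaining (3), with no side information.*

For diagonal ensembles, (7) reduces to the scalar case by conditioning on $B$. No such conditioning is available when the $\rho_x$ do not commute. The proof is in Appendix B.1.

## 3 Concentration inequalities for mode-exchangeable matrix-valued data

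Let $\mathcal I=[N_1]\times\cdots\times[N_K]$ with all $N_l\ge2$. An array $(X_{\mathbf i})_{\mathbf i\in\mathcal I}$ is *mode-exchangeable* if it is invariant under $G=S_{N_1}\times\cdots\times S_{N_K}$. As before, let $Y_{\mathbf i}=F_{\mathbf i}(X_{\mathbf i})$. For this group the exponents can be adapted to the pattern of the sum, as in Finner's inequality for product measures [12].

**Theorem 3 (MGF bound under mode exchangeability).** *Let $X$ be mode-exchangeable and let $T\subset\mathcal I$ be nonempty. Suppose the exponents $q_{\mathbf i}>0$ satisfy*

$$
\sum_{\mathbf i\in T:\ i_l=s}\frac1{q_{\mathbf i}}\le\frac1{\kappa_{N_l}}\qquad\text{for all }l\in[K],\ s\in[N_l]. \tag{8}
$$

*Then*

$$
\mathbb E_G\operatorname{Tr}\exp\Big(A_0+\sum_{\mathbf i\in T}Y_{\mathbf i}\Big)\le\operatorname{Tr}\exp\Big(A_0+\sum_{\mathbf i\in T}\frac1{q_{\mathbf i}}\log\mathbb E_Ge^{q_{\mathbf i}Y_{\mathbf i}}\Big).
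$$

*When $T=\mathcal I$ and the exponents are equal, (8) is also necessary for this to hold for all data and maps.*

The proof is in Appendix C. The bound does not depend on the ordering of the modes.

Suppose that each slice in mode $l$ contains at most $D_l$ elements of $T$. Then the tail bounds of Corollary 2 hold for $\sum_{\mathbf i\in T}Y_{\mathbf i}$, with $N,q_G,n_G$ replaced by

$$
|T|,\qquad q_T=\max_lD_l\kappa_{N_l},\qquad n_T=|T|/q_T. \tag{9}
$$

## 4 Theoretical implications

### 4.1 Combinatorial and weighted sums of matrices

For $G=S_N$ we have $q_G=\kappa_N$. Applying Corollary 2 to Hermitian dilations gives the following.

**Corollary 3 (Combinatorial matrix Bernstein bound).** *Let $A_{ij}\in\mathbb R^{d_1\times d_2}$, $i,j\in[N]$, satisfy $\sum_{i,j}A_{ij}=0$ and $\|A_{ij}\|\le R$. Let*

$$
v=\frac1N\max\Big\{\Big\|\sum_{i,j}A_{ij}A_{ij}^\top\Big\|,\Big\|\sum_{i,j}A_{ij}^\top A_{ij}\Big\|\Big\}.
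$$

*For a uniform permutation $\pi$, with probability at least $1-\delta$,*

$$
\Big\|\sum_iA_{i\pi(i)}\Big\|\le\sqrt{2\kappa_Nv\log\tfrac{d_1+d_2}\delta}+\tfrac13\kappa_NR\log\tfrac{d_1+d_2}\delta.
$$

Both constants tend to those of the independent case as $N\to\infty$. The combinatorial bound in [9] has an extra factor of order $\sqrt{\log N}$ in its first term.

For fixed matrices $W_i$ and exchangeable matrices $X_i$, take $A_{ij}=(W_i-\bar W)(X_j-\bar X)$. This bounds $\|\sum_iW_iX_i-N\bar W\bar X\|$ with no commutativity condition.

We do not claim that $\kappa_N$ is optimal in the Bernstein bound. Where the weighted bounds of [3, 9] apply, their factor $1+\epsilon_N$ tends to one faster.

### 4.2 Connections to the independent setting

Theorem 1 contains (1) for summands that are uniform on finite lists. Suppose the $k$-th of $n$ independent summands is uniform on $(y_k(u))_{u\in\mathbb Z_m}$. Let $G=\mathbb Z_m^n$ act on $[n]\times\mathbb Z_m$ by translation. Take $X_i=gi$ with $g$ uniform, and $F_{(k,s)}(k,s+u)=y_k(u)/m$. A subgroup is no larger than the product of its coordinate projections, so (5) gives $q_G=m$. With this exponent, (2) is exactly (1).

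For exchangeable data, the loss relative to independence depends on the data set. The next result shows that it is governed by the rarest value.

**Theorem 4 (The loss for a given data set).** *Let $G=S_N$. Fix a nonconstant data vector $X$ whose rarest value occurs exactly $b$ times. Let $q(X)$ be the infimum of those $q>0$ for which (2) holds on the orbit of $X$ for all $d$, $A_0$ and $F_i$. Then*

$$
c\,\frac{\log(2b)}{b\log(N/b)}\le q(X)-1\le C\,\frac{\log(2b)}{b\log(N/b)}.
$$

The proof is in Appendix D.1. At $b=1$ the loss has order $1/\log N$. At $b\asymp N$ it has order $(\log N)/N$, the order of Barber's $\epsilon_N$. So the logarithm that Lee and Kim remove from the Hoeffding bound cannot be removed from the MGF comparison.

### 4.3 Permanents and entropy factorization

Every nontrivial normal subgroup of a primitive permutation group is transitive. For such groups, (3) with a common exponent $q$ equals $\max\{1,N^{N/q}/|G|\}$. Theorem 1 then reads as follows.

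**Corollary 4 (Matrix permanent inequality).** *Let $G\le S_N$ be primitive and let $q>0$. For positive definite $T_{ij}$ and Hermitian $A_0$,*

$$
\sum_{g\in G}\operatorname{Tr}\exp\Big(A_0+\sum_i\log T_{i,gi}\Big)\le\max\Big\{1,\frac{|G|}{N^{N/q}}\Big\}\operatorname{Tr}\exp\Big(A_0+\frac1q\sum_i\log\sum_jT_{ij}^q\Big).
$$

*The constant is optimal.*

For $G=S_N$ and $d=1$, this is the permanent inequality of [7].

Theorem 2 also applies to functions that are not sums. For a function $f$ from $G$ to positive semidefinite matrices and a nonempty $S\subset G$, let

$$
\operatorname{Ent}_Sf=\frac1{|S|}\sum_{x\in S}\Phi(f(x))-\Phi\Big(\frac1{|S|}\sum_{x\in S}f(x)\Big).
$$

**Corollary 5 (Entropy factorization).** *Let $J$ be a subgroup of a nontrivial finite group $G$, and let $a,a'$ be independent and uniform on $G$. Then*

$$
\mathbb E\operatorname{Ent}_{aJa'}f\ge\Big(\min_{L\trianglelefteq G,\ L\neq G}\frac{\log(|JL|/|L|)}{\log(|G|/|L|)}\Big)\operatorname{Ent}_Gf.
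$$

*The constant is optimal in every matrix dimension.*

The proof is in Appendix D.2. Suppose, for example, that $G$ is generated by a conjugacy class of involutions, and let $J$ be generated by one of them. No proper normal subgroup contains $J$, so the constant is $1/\log_2|G|$. Gross's two-point inequality [13] states that $\operatorname{Ent}_{\{x,y\}}(h^2)\le\frac12(h(x)-h(y))^2$ for real $h$. Hence

$$
\operatorname{Ent}_G(h^2)\le\tfrac12\log_2|G|\cdot\mathbb E\big(h(g)-h(g\tau)\big)^2,
$$

where $g$ and $\tau$ are independent and uniform on $G$ and on the class. Testing with a point indicator shows that this log-Sobolev constant is optimal within a factor $1/\log2$. For transpositions it recovers the order $N\log N$ of Lee and Yau [16].

## 5 Applications

### 5.1 Multi-factor designs with matrix responses

In Example 1, let $\pi_1,\dots,\pi_K$ be independent uniform permutations. We estimate the average response $\bar M$ by

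$$
\widehat M=\frac1{|T|}\sum_{\mathbf i\in T}M_{\pi_1(i_1),\dots,\pi_K(i_K)}.
$$

Put $s^2=\||\mathcal I|^{-1}\sum_{\mathbf j}(M_{\mathbf j}-\bar M)^2\|$ and $R=\max_{\mathbf j}\|M_{\mathbf j}-\bar M\|$. By (9), with probability at least $1-\delta$,

$$
\|\widehat M-\bar M\|\le s\sqrt{\frac{2\log(2d/\delta)}{n_T}}+\frac{R\log(2d/\delta)}{3n_T}.
$$

A Cartesian design $T=[n_1]\times\cdots\times[n_K]$ has $n_T=\min_ln_l/\kappa_{N_l}$. In a Latin hypercube design, every factor has $m$ levels and $T$ is the diagonal. It has $n_T=m/\kappa_m$, however many factors there are.

### 5.2 Fixed-design sketching

In Example 2, let $\theta_j\in\mathbb R^{d_1\times d_2}$, $W_k=U_k^\top U_k$ and $\xi_j=\theta_j-\bar\theta$. Corollary 3 applies conditionally with $A_{kj}=W_k\xi_j$, and

$$
v\le\Big\|\sum_kW_k^2\Big\|\cdot\frac1N\max\Big\{\Big\|\sum_j\xi_j\xi_j^\top\Big\|,\Big\|\sum_j\xi_j^\top\xi_j\Big\|\Big\}.
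$$

The variance term in the sketching bound of [9] is multiplied by the sketch dimension, which must also be at least of order $\log N$. Here the multiplier is $\kappa_N\le2$, for any sketch dimension. A bound of the same form with larger constants follows from [18].

## 6 Discussion

For every finite symmetry group, the optimal MGF comparison costs the same for matrices as for scalars. Three questions lie outside the argument.

**Exponents that vary within an orbit.** Formula (3) can fail in this case. For $S_N$ with $N\ge5$, take $q_1=1/2$ and let the other exponents be very large. Then (3) equals one, but (4) with constant one is false already for a single nonzero summand. We do not know whether the best scalar and matrix constants still agree.

**Given data values.** The exponent $q_G$ is optimal over all data. Theorem 4 describes the improvement for a given data set only under full exchangeability, and only up to constants.

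**Continuous symmetries.** Our proof uses that entropies on $G$ are bounded, so it does not cover rotation groups.

## A Technical lemmas

For positive semidefinite $\alpha,\beta$ with the range of $\alpha$ contained in that of $\beta$, the relative entropy is

$$
\mathsf R(\alpha\|\beta)=\operatorname{Tr}\alpha(\log\alpha-\log\beta).
$$

Logarithms and inverses are taken on the range. Note that $\mathsf R(t\alpha\|t\beta)=t\,\mathsf R(\alpha\|\beta)$ for $t>0$.

The next lemma collects the results from quantum information theory that we use. Parts (a) and (b) are cases of the data processing inequality [17]. Part (c) is the monotonicity of the sandwiched Rényi divergence between orders 1 and 2 [19].

**Lemma 1.**

(a) $\mathsf R(\sum_k\alpha_k\|\sum_k\beta_k)\le\sum_k\mathsf R(\alpha_k\|\beta_k)$.

(b) *If $M_y\succeq0$ and $\sum_yM_y$ is the identity on the range of $\beta$, then*
$$
\mathsf R(\alpha\|\beta)\ge\sum_y\operatorname{Tr}(\alpha M_y)\log\frac{\operatorname{Tr}(\alpha M_y)}{\operatorname{Tr}(\beta M_y)}.
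$$

(c) *If $\operatorname{Tr}\alpha=1$, then $\mathsf R(\alpha\|\beta)\le\log\operatorname{Tr}(\alpha\beta^{-1/2}\alpha\beta^{-1/2})$.*

Taking a single $M_y=I$ and $\beta=e^A$ in (b) gives the Gibbs inequality

$$
\operatorname{Tr}\alpha A-\Phi(\alpha)\le\log\operatorname{Tr}e^A\qquad\text{when }\operatorname{Tr}\alpha=1. \tag{10}
$$

For functions $U,V$ of the random element of an ensemble, define $\mathsf H(U\mid V,B)=\mathsf H(U,V\mid B)-\mathsf H(V\mid B)$. To *condition* an ensemble on $V=v$ is to keep the $\rho_x$ with $V(x)=v$ and normalize their total trace.

**Lemma 2.**

(a) *$\mathsf H(U\mid V,B)$ is the average, under the law of $V$, of $\mathsf H(U\mid B)$ computed in the ensembles conditioned on $V=v$.*

(b) *If $V'$ is a function of $V$, then $\mathsf H(U\mid V,B)\le\mathsf H(U\mid V',B)$.*

(c) *In a product ensemble $(\rho^1_x\otimes\rho^2_y)$, if $U$ depends only on $x$ and $V$ only on $y$, then $\mathsf H(U,V\mid B)=\mathsf H(U\mid B_1)+\mathsf H(V\mid B_2)$.*

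*Proof.* We have $\mathsf H(U\mid V,B)=-\sum_{u,v}\mathsf R(\rho_{uv}\|\rho_v)$. Part (a) follows by homogeneity, and (b) from Lemma 1(a). Part (c) follows from $\Phi(\alpha\otimes\beta)=\Phi(\alpha)\operatorname{Tr}\beta+\Phi(\beta)\operatorname{Tr}\alpha$. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 2

Put $c_i=1/q_i$. For an ensemble $\omega=(\rho_x)_{x\in G}$, let

$$
\Delta(\omega)=\mathsf H(g\mid B)-\sum_ic_i\,\mathsf H(gi\mid B).
$$

Let $\Delta^*$ be the supremum of $\Delta$ over ensembles of all matrix sizes. Inequality (7) is equivalent to

$$
\Delta^*\le\max_{L\trianglelefteq G}\Big[\log|L|-\sum_ic_i\log|Li|\Big]. \tag{11}
$$

The bracket is the value of $\Delta$ at the uniform law on $L$, which gives the equality case. It remains to prove (11).

**Step 1: Bounding $\Delta$ by a classical error law.** Define

$$
p(x,y)=\operatorname{Tr}\big(\rho_x\rho^{-1/2}\rho_y\rho^{-1/2}\big).
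$$

This is a symmetric probability distribution on $G\times G$. Let $(g,\hat g)$ have this law; the variable $\hat g$ is the guess produced by the pretty good measurement. The *error law* $\mu_\omega$ is the law of $\hat g^{-1}g$. It is invariant under inversion because $p$ is symmetric.

Apply Lemma 1(b), with $M_y=\rho^{-1/2}\rho_y\rho^{-1/2}$, to each term of $\mathsf H(g\mid B)=-\sum_x\mathsf R(\rho_x\|\rho)$. Writing $H$ for Shannon entropy, we get

$$
\mathsf H(g\mid B)\le H(g\mid\hat g)=H(\hat g^{-1}g\mid\hat g)\le H(\mu_\omega).
$$

The same argument shows that $\mathsf H(U\mid B)$ is at most the logarithm of the number of values of $U$. In particular, the quantities $\mathsf D$ are nonnegative.

Next let $\rho_{ij}=\sum_{x:\,xi=j}\rho_x$. Apply Lemma 1(c) to the block diagonal matrices $\alpha=\bigoplus_j\rho_{ij}$ and $\beta=\bigoplus_j\rho$. This gives

$$
-\mathsf H(gi\mid B)\le\log\sum_j\operatorname{Tr}\big(\rho_{ij}\rho^{-1/2}\rho_{ij}\rho^{-1/2}\big)=\log\mathbb P\{gi=\hat gi\}=\log\mu_\omega(G_i).
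$$

Therefore

$$
\Delta(\omega)\le\Gamma(\mu_\omega),\qquad\text{where}\quad\Gamma(\mu)=H(\mu)+\sum_ic_i\log\mu(G_i). \tag{12}
$$

The function $\Gamma$ is continuous from the probability simplex to $[-\infty,\log|G|]$. In particular, $\Delta^*$ is finite.

**Step 2: Convolution preserves near-optimality.** Take two ensembles $\omega_1,\omega_2$, with random elements $g_1,g_2$. In their product ensemble let $g=g_1g_2$. The ensemble of $g$ is the convolution

$$
(\omega_1*\omega_2)_z=\sum_{xy=z}\rho^1_x\otimes\rho^2_y.
$$

The map $(g_1,g_2)\mapsto(g,g_2)$ is a bijection, so Lemma 2(c) gives

$$
\mathsf H(g_1\mid B_1)+\mathsf H(g_2\mid B_2)=\mathsf H(g\mid B)+\mathsf H(g_2\mid g,B). \tag{13}
$$

Fix $i$. We expand $\mathsf H(g_2i,gi\mid B)$ in two ways. Conditioning on $g_2i=j$ leaves a product ensemble with first factor $\omega_1$, and in it $gi=g_1j$. By Lemma 2(a) and (c),

$$
\mathsf H(g_2i,gi\mid B)=\mathsf H(g_2i\mid B_2)+\sum_j\mathbb P\{g_2i=j\}\,\mathsf H(g_1j\mid B_1).
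$$

In the other order, Lemma 2(b) gives

$$
\mathsf H(g_2i,gi\mid B)=\mathsf H(gi\mid B)+\mathsf H(g_2i\mid gi,B)\ge\mathsf H(gi\mid B)+\mathsf H(g_2i\mid g,B).
$$

The weights are constant on orbits, so

$$
\sum_ic_i\,\mathbb P\{g_2i=j\}=\mathbb E\,c_{g_2^{-1}j}=c_j.
$$

Multiplying the two expansions by $c_i$ and summing over $i$ therefore yields

$$
\sum_ic_i\big[\mathsf H(g_1i\mid B_1)+\mathsf H(g_2i\mid B_2)\big]\ge\sum_ic_i\big[\mathsf H(gi\mid B)+\mathsf H(g_2i\mid g,B)\big]. \tag{14}
$$

Subtract (14) from (13):

$$
\Delta(\omega_1)+\Delta(\omega_2)\le\Delta(\omega_1*\omega_2)+\Big[\mathsf H(g_2\mid g,B)-\sum_ic_i\,\mathsf H(g_2i\mid g,B)\Big].
$$

By Lemma 2(a), the bracket is the average of $\Delta$ over the ensembles of $g_2$ conditioned on the value of $g$. It is thus at most $\Delta^*$. So the deficit $\Delta^*-\Delta$ is subadditive under convolution, and for every $k\ge1$,

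$$
\Delta(\omega^{*k})\ge\Delta^*-k\big(\Delta^*-\Delta(\omega)\big). \tag{15}
$$

**Step 3: Error laws convolve.** Call a law on $G$ *central* if it is invariant under conjugation. We first show that any ensemble can be replaced by one with the same value of $\Delta$ and a central error law. Given $\omega$, define

$$
\rho^\circ_x=\bigoplus_{a\in G}\frac1{|G|}\rho_{a^{-1}xa}.
$$

After normalization, block $a$ is the ensemble of $aga^{-1}$. Since $aga^{-1}i$ is a relabeling of $g(a^{-1}i)$ and $c_{a^{-1}i}=c_i$, each block has the value $\Delta(\omega)$. Conditional entropies average over the blocks, so $\Delta(\omega^\circ)=\Delta(\omega)$. Moreover,

$$
p^\circ(x,y)=\frac1{|G|}\sum_ap(a^{-1}xa,\,a^{-1}ya),
$$

so the error law of $\omega^\circ$ is central.

Now consider $\omega_1*\omega_2$. Its total matrix is $\rho^1\otimes\rho^2$, so the traces defining $p$ factor. Its pair $(g,\hat g)$ thus has the law of $(g_1g_2,\hat g_1\hat g_2)$, where $(g_1,\hat g_1)$ and $(g_2,\hat g_2)$ are independent. The error is

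$$
\hat g^{-1}g=\big[\hat g_2^{-1}(\hat g_1^{-1}g_1)\hat g_2\big]\,(\hat g_2^{-1}g_2).
$$

If $\mu_{\omega_1}$ is central, the bracket has law $\mu_{\omega_1}$ conditionally on $(g_2,\hat g_2)$. Then $\mu_{\omega_1*\omega_2}=\mu_{\omega_1}*\mu_{\omega_2}$. By induction,

$$
\mu_{\omega^{*k}}=\mu_\omega^{*k}\qquad\text{whenever }\mu_\omega\text{ is central}. \tag{16}
$$

**Step 4: Passing to the limit.** Choose ensembles $\omega_n$ with $\Delta(\omega_n)\to\Delta^*$ and central error laws $\mu_n$. Their matrix sizes may be unbounded, but the $\mu_n$ lie in a fixed simplex. Passing to a subsequence, we may assume $\mu_n\to\mu$. By (12), (15) and (16),

$$
\Delta^*-k\big(\Delta^*-\Delta(\omega_n)\big)\le\Gamma(\mu_n^{*k}).
$$

Letting $n\to\infty$ with $k$ fixed gives $\Delta^*\le\Gamma(\mu^{*k})$ for every $k$.

The law $\mu*\mu$ is central, so its support generates a normal subgroup $L$. It charges the identity, because $\mu$ is invariant under inversion. The associated random walk on $L$ is therefore irreducible and aperiodic, and $\mu^{*2k}$ converges to the uniform law on $L$. Hence

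$$
\Delta^*\le\log|L|+\sum_ic_i\log\frac{|L\cap G_i|}{|L|}=\log|L|-\sum_ic_i\log|Li|.
$$

This proves (11). ∎

### B.2 Proof of Theorem 1

**Step 1: The inequality.** Fix $X$, and put $A_{ij}=F_i(X_j)$ for $j\in Gi$. Let $\mathcal Z$ be the left side of (4). Consider the ensemble

$$
\rho_x=\frac1{|G|\mathcal Z}\exp\Big(A_0+\sum_iA_{i,xi}\Big),\qquad x\in G. \tag{17}
$$

Computing $\sum_x\Phi(\rho_x)$ gives

$$
\log\mathcal Z=\operatorname{Tr}\rho A_0+\sum_{i,j}\operatorname{Tr}\rho_{ij}A_{ij}-\Phi(\rho)-\mathsf D(g\mid B).
$$

By (7),

$$
\log\mathcal Z\le\log\Lambda+\operatorname{Tr}\rho A_0-\Phi(\rho)+\sum_i\frac1{q_i}\Big[q_i\sum_j\operatorname{Tr}\rho_{ij}A_{ij}-\mathsf D(gi\mid B)\Big].
$$

Let $\beta_{ij}=e^{q_iA_{ij}}/|Gi|$, so that $\sum_j\beta_{ij}=\mathbb E_Ge^{q_iY_i}$. The $i$-th bracket equals the left side below, and Lemma 1(a) gives

$$
\Phi(\rho)-\sum_j\mathsf R(\rho_{ij}\|\beta_{ij})\le\Phi(\rho)-\mathsf R\Big(\rho\,\Big\|\sum_j\beta_{ij}\Big)=\operatorname{Tr}\rho\log\mathbb E_Ge^{q_iY_i}.
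$$

Inequality (4) now follows from (10).

This deduction uses (7) only for the ensemble (17). It works for arbitrary positive exponents and for sums over any subset of the indices. We use it in that form below.

**Step 2: Optimality.** Let $X_i=gi$ with $g$ uniform on $G$. These data are invariant, and $\mathbb E_G=\mathbb E$. For a subgroup $L$, take $A_0=0$ and $F_i(j)=-s\,\mathbf 1\{j\notin Li\}\,I$. The left side of (4) is at least $d|L|/|G|$. As $s\to\infty$, the trace on the right tends to $d\prod_i(|Li|/|Gi|)^{1/q_i}$. Any valid constant is therefore at least (3). ∎

### B.3 Proof of Corollary 1 and Table 1

Let $G$ be transitive. The orbits of a normal subgroup $L$ form an invariant partition into $k_L$ blocks of equal size. By (5),

$$
n_G=\min_{L\trianglelefteq G:\ k_L\ge2}\frac{\log(|G|/|L|)}{\log k_L}.
$$

The orbit partition $\mathcal B$ of $L$ satisfies $|G^{\mathcal B}|\le|G|/|L|$. Conversely, given $\mathcal B$, the kernel $L$ of the action on its blocks satisfies $|G|/|L|=|G^{\mathcal B}|$ and $k_L\ge|\mathcal B|$. So the two minima agree.

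For a primitive action, the only admissible partition consists of singletons. This gives rows 1, 3 and 6 of Table 1. A transitive cyclic group has $|G^{\mathcal B}|=|\mathcal B|$ for every invariant partition, which gives row 5.

In row 4, the admissible partitions are the clusters and the singletons. Their ratios are

$$
\frac{\log n!}{\log n}\qquad\text{and}\qquad\frac{\log n!+n\log m!}{\log n+\log m}.
$$

The first is the smaller, since $n\log m!/\log m\ge n\ge\log n!/\log n$. Row 2 follows from Theorem 3. ∎

### B.4 Proof of Corollary 2

Apply (2) to the summands $\theta Y_i/q_G$, with $A_0=0$ and $q=q_G$. Markov's inequality and the bound $\operatorname{Tr}e^A\le de^{\lambda_{\max}(A)}$ give (6). The remaining estimates are the standard ones from [21].

For the Chernoff bound, use $e^{\theta Y_i}\preceq I+(e^\theta-1)Y_i$. The logarithm is operator monotone and operator concave, so

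$$
\sum_i\log\mathbb E_Ge^{\theta Y_i}\preceq N\log\big(1+(e^\theta-1)\mu\big)I.
$$

Optimizing over $\theta$ gives the claim.

For the equality case, let $\mathcal B$ attain the minimum in Corollary 1. Take $X_i=gi$ with $g$ uniform, and let $F_i$ be the indicator of the block containing $i$. Then $\mu=1/|\mathcal B|$, and

$$
\mathbb P\{Z=N\}=1/|G^{\mathcal B}|=e^{-n_G\,\mathrm{kl}(1,\mu)}.
$$

For the Bernstein bound, let $\psi(\theta)=\theta^2/(2-2\theta R/3)$ for $0<\theta<3/R$. Then $e^{\theta y}\le1+\theta y+\psi(\theta)y^2$ for all $y\le R$. Together with $\log A\preceq A-I$ and $\mathbb E_GZ=0$, this gives

$$
\sum_i\log\mathbb E_Ge^{\theta Y_i}\preceq\psi(\theta)vI.
$$

The case $v=0$ is trivial. Otherwise $\sup_\theta[\theta t-\psi(\theta)v]=u$ at $t=\sqrt{2vu}+Ru/3$. Take $u=q_G\log(d/\delta)$ in (6). ∎

## C Proof of Theorem 3

Take an ensemble on $G$ with random element $g=(\pi_1,\dots,\pi_K)$, and write $\pi_{<l}=(\pi_1,\dots,\pi_{l-1})$. Define

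$$
a_{l,s}=\log N_l-\mathsf H(\pi_l(s)\mid\pi_{<l},B)\ge0.
$$

The chain rule and Lemma 2(b) give $\mathsf D(g\mathbf i\mid B)\le\sum_la_{l,i_l}$. By (8),

$$
\sum_{\mathbf i\in T}\frac1{q_{\mathbf i}}\mathsf D(g\mathbf i\mid B)\le\sum_l\frac1{\kappa_{N_l}}\sum_{s=1}^{N_l}a_{l,s}.
$$

For $S_{N_l}$ with exponent $\kappa_{N_l}$ we have $\Lambda=1$. Apply Theorem 2 to the ensemble of $\pi_l$ conditioned on each value of $\pi_{<l}$, and average. The right side is then at most

$$
\sum_l\big[\log N_l!-\mathsf H(\pi_l\mid\pi_{<l},B)\big]=\mathsf D(g\mid B).
$$

Step 1 of Appendix B.2 turns this into the MGF bound.

For necessity, apply Corollary 1 to the partition of $\mathcal I$ into slices in mode $l$. It gives $n_G\le\log N_l!/\log N_l$, that is, $q_G\ge(|\mathcal I|/N_l)\kappa_{N_l}$. For equal exponents and $T=\mathcal I$, this is (8). ∎

## D Proofs for the theoretical implications

### D.1 Proof of Theorem 4

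Note that $b\le N/2$. Put $\varepsilon=\log(2b)/(b\log(N/b))$.

For the upper bound, consider the ensemble (17) on $S_N$, with random element $\pi$. It is positive definite and unchanged when tied data values are permuted. So $\rho_{ij}=\rho_{ij'}$ whenever $X_j=X_{j'}$, which gives $b\rho_{ij}\preceq\rho$. We will prove

$$
\mathsf D(\pi\mid B)\ge(1-C\varepsilon)\sum_i\mathsf D(\pi(i)\mid B). \tag{18}
$$

If $C\varepsilon\le1/2$, Appendix B.2 then gives $q(X)\le1+2C\varepsilon$. Otherwise the same bound follows from $q(X)\le\kappa_N\le2$.

**Step 1: Revealing the permutation in random order.** This step follows Radhakrishnan [20], with a convexity estimate as in the convex split lemma [1]. Averaging the chain rule over all orders gives

$$
\mathsf H(\pi\mid B)=\sum_i\frac1N\sum_{m=1}^N\mathbb E_S\,\mathsf H(\pi(i)\mid\pi|_S,B),
$$

where $S$ is an independent uniform $(N-m)$-subset of $[N]\setminus\{i\}$.

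Fix $i$ and $m$, and let $U=[N]\setminus\pi(S)$. Given $\pi$, this is a uniform $m$-set containing $\pi(i)$. Adjoin $S$ to the ensemble, and use Lemma 2(b) to replace $(S,\pi|_S)$ by $U$. Lemma 1(a) then gives

$$
\mathbb E_S\,\mathsf H(\pi(i)\mid\pi|_S,B)\le-\sum_j\mathbb E_{U\ni j}\,\mathsf R\Big(\rho_{ij}\Big\|\sum_{k\in U}\rho_{ik}\Big)\le-\sum_j\mathsf R\Big(\rho_{ij}\Big\|\rho_{ij}+\frac{m-1}{N-1}(\rho-\rho_{ij})\Big).
$$

Set $\sigma_j=N\rho_{ij}$, $\delta_j=\sigma_j-\rho$ and $t_m=\frac{N-m}{m(N-1)}\le\frac1m$. The last expression equals

$$
\log m-\frac1N\sum_j\mathsf R(\sigma_j\|\rho+t_m\delta_j).
$$

Define the convex function $\gamma(t)=\frac1N\sum_j\Phi(\rho+t\delta_j)-\Phi(\rho)$. Then $\gamma(1)=\mathsf D(\pi(i)\mid B)$. Since $\sum_j\delta_j=0$, we also have $\gamma(0)=\gamma'(0)=0$ and

$$
\frac1N\sum_j\mathsf R(\sigma_j\|\rho+t\delta_j)=\gamma(1)-\gamma(t)-(1-t)\gamma'(t)\ge\gamma(1)-\gamma'(t).
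$$

For $m=1$ the left side vanishes, as $t_1=1$. The terms $\log m$ contribute $\log N!$ in total, and $1/N\le C\varepsilon$. So (18) follows once we show, for each $i$, that

$$
\sum_{m=2}^N\gamma'(1/m)\le CN\varepsilon\,\gamma(1). \tag{19}
$$

**Step 2: Reduction to a scalar inequality.** For $u\in[0,1]$, let $\mathcal J_\sigma(V)=u\sigma V+(1-u)V\sigma$. This is an operator on matrices with the trace inner product. It is linear and order preserving in $\sigma$, and $\mathcal J_\sigma(I)=\sigma$.

We have $\int_0^1(ux+(1-u)y)^{-1}du=(\log x-\log y)/(x-y)$. The divided difference formula for the derivative of the logarithm therefore gives

$$
\gamma''(t)=\frac1N\sum_j\int_0^1\langle\delta_j,\mathcal J_{\rho+t\delta_j}^{-1}\delta_j\rangle\,du.
$$

Put $\mathcal Y_j=\mathcal J_\rho^{-1/2}\mathcal J_{\delta_j}\mathcal J_\rho^{-1/2}$ and $\zeta=\mathcal J_\rho^{1/2}(I)$. The integrand equals $\langle\zeta,\mathcal Y_j^2(1+t\mathcal Y_j)^{-1}\zeta\rangle$. The spectrum of $\mathcal Y_j$ lies in $(-1,N/b-1]$, because $0\prec\sigma_j\preceq(N/b)\rho$.

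Hence there is a positive measure $\nu$ on this interval with $\gamma''(t)=\int y^2(1+ty)^{-1}d\nu(y)$. Integrating,

$$
\gamma'(t)=\int y\log(1+ty)\,d\nu,\qquad\gamma(1)=\int\big[(1+y)\log(1+y)-y\big]\,d\nu.
$$

With $z=1+|y|\in[1,N/b]$, we have

$$
\sum_{m=2}^Ny\log(1+y/m)\le Cy^2\log(eN/z),\qquad(1+y)\log(1+y)-y\ge c\,y^2\,\frac{\log(2z)}z.
$$

For the first estimate, bound each term by $2y^2/m$ when $|y|\le1$. When $y\ge1$, use $\int_0^N\log(1+y/s)\,ds\le y+y\log(1+N/y)$. For the second, both sides have order $y^2$ when $|y|\le1$ and order $y\log(2y)$ when $y\ge1$.

The ratio of the two left sides is thus at most $Cz\log(eN/z)/\log(2z)$. On $[1,N]$, both $\sqrt z\log(eN/z)$ and $\sqrt z/\log(2z)$ are nondecreasing up to a universal factor. Evaluating at $z=N/b$ bounds the ratio by $CN\varepsilon$. This proves (19).

**Step 3: The lower bound.** Take $d=1$ and let $x$ be the rarest value. Put $F_i(y)=-s\,\mathbf 1\{y\ne x\}$ for $i\le b$, and $F_i(y)=-s\,\mathbf 1\{y=x\}$ for $i>b$. Letting $s\to\infty$ in (2) gives

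$$
q\ge\frac{h}{\log\binom Nb},\qquad h=b\log\frac Nb+(N-b)\log\frac N{N-b}.
$$

Stirling's bounds give $\binom Nb\le e^h/\sqrt{\pi b}$ for $b\le N/2$. Also $h\le b\log(eN/b)$. Hence

$$
q-1\ge\frac{\log(\pi b)}{2b\log(eN/b)}\ge c\varepsilon.\qquad∎
$$

### D.2 Proof of Corollary 5

The cases $J=G$ and $f=0$ are trivial. Otherwise, scale $f$ so that $\rho_x=f(x)/|G|$ is an ensemble, and let $G$ act on the cosets $G/J$.

For $i=yJ$, the fibers of $x\mapsto xi$ are the sets $aJy^{-1}$. Therefore

$$
\mathsf D(g\mid B)=\operatorname{Ent}_Gf,\qquad\mathsf D(g\mid B)-\mathsf D(gi\mid B)=\mathbb E_a\operatorname{Ent}_{aJy^{-1}}f.
$$

A normal subgroup $L$ has $|G|/|JL|$ orbits on $G/J$. Theorem 2 with the exponent (5) gives

$$
\frac{|J|}{|G|}\sum_{i\in G/J}\mathsf D(gi\mid B)\le\Big(\max_{L\trianglelefteq G,\ L\ne G}\frac{\log(|G|/|JL|)}{\log(|G|/|L|)}\Big)\mathsf D(g\mid B).
$$

Subtracting both sides from $\mathsf D(g\mid B)$ proves the inequality. Equality holds for $f=\mathbf 1_L\cdot I$, where $L$ attains the maximum. ∎
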